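\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathbb{V}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\e}{\varepsilon}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\I}{\mathcal{I}}

\title{Sharp Variance and Concentration Bounds for\\ $k$-Nearest Neighbor Density Functional Estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Singh and P\'oczos bounded the bias and variance of bias-corrected $k$-nearest neighbor estimators of density functionals by $O((k/n)^{\beta/D})$ and $O(k^2/n)$. We strengthen both bounds, and extend the second to the whole moment generating function. For every density, an average of $n$ arbitrary functions of $k$-nearest neighborhoods obeys the Chernoff bounds of an average of $n/K$ independent terms. Here $K=O(k)$ is optimal up to a universal factor in every dimension and norm. This gives variance $O(k/n)$ without smoothness, which is sharp, and Bernstein inequalities for the Kozachenko--Leonenko estimator. For H\"older densities, the standard entropy and divergence estimators have mean squared error $O((k/n)^{2\lambda}+1/n)$ uniformly in $k$, where $\lambda$ depends on an integrability condition and can be as large as $2\min\{\beta,1\}/D$.
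\end{abstract}

\section{Introduction}

Estimates of entropy and divergence are used in goodness-of-fit testing, feature selection, independent component analysis and learning on distributions. These quantities have the form
\[F(P)=\E_{X\sim P}[f(p(X))]\qquad\text{or}\qquad F(P,Q)=\E_{X\sim P}[f(p(X),q(X))],\]
where $p$ and $q$ are unknown densities on $\R^D$. A popular way to estimate them is to average a bias-corrected function of $k$-nearest neighbor ($k$-NN) distances. Table~\ref{tab} lists the four standard cases.

Singh and P\'oczos \cite{SP16} analyzed these estimators in a common framework. For $\beta$-H\"older densities with $\beta\le2$, they bounded the bias by $O((k/n)^{\beta/D})$. For functionals of one density, they bounded the variance by a quantity of order $k^2/n$, which they expected to be loose in $k$. Such a bound gives only Chebyshev-type confidence statements. The obstacle to stronger ones is that the summands are unbounded, and that the graph describing their dependence is itself random.

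The {\bf main result of this paper} (Theorem~\ref{thm:comp}) removes this obstacle. If $\xi_i$ is any function of the $i$th sample and its $k$ nearest neighbors, then
\begin{equation}\label{eq:main}
\log\E\exp\Big(\frac1K\sum_{i=1}^n\xi_i\Big)\le\frac1K\sum_{i=1}^n\log\E e^{\xi_i},\qquad K=8N_{k,D}+1,
\end{equation}
where $N_{k,D}=O(k)$ is the largest number of $k$-NN balls that can share a point. Nothing is assumed about the density, and \eqref{eq:main} is false for $K<N_{k,D}/64$. We use it, together with a second-order analysis of the bias, to improve the bounds of \cite{SP16} in three ways.
\begin{enumerate}
\item The variance is $O(k/n)$ for entropies and divergences under moment conditions alone, and this order is attained. For H\"older densities it is $O(1/n)$ plus a term that the squared bias absorbs.
\item The Shannon entropy estimator concentrates exponentially, without truncation or smoothness, on bounded or unbounded support. Under the assumptions of the bias bound in \cite{SP16}, its error is at most $C((k/n)^{\beta/D}+\sqrt{t/n}+t/n)$ with probability $1-5e^{-t}$, where $C$ does not depend on $k$.
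\item The bias is $O((k/n)^\lambda)$ under an integrability condition indexed by $\lambda\le2\min\{\beta,1\}/D$. For the estimators in Table~\ref{tab}, the case $\lambda=\beta/D$ recovers the rate of \cite{SP16}.
\end{enumerate}

\begin{table}[t]
\centering\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|c|}
\hline
Functional & $f$ & Summand $\xi_i$ & Origin\\\hline
Shannon entropy & $\log w$ & $\log\hat p_k+\E\log(S_1/s_0)$ & \cite{KL87}\\\hline
R\'enyi-$\alpha$ entropy & $w^{\alpha-1}$ & $\hat p_k^{\,\alpha-1}\big/\E(S_1/s_0)^{1-\alpha}$ & \cite{LPS08}\\\hline
KL divergence & $\log(w/z)$ & $\log(\hat p_k/\hat q_k)+\E\log(S_1/T_1)$ & \cite{WKV09}\\\hline
$\alpha$-divergence & $(w/z)^{\alpha-1}$ & $(\hat p_k/\hat q_k)^{\alpha-1}\big/\E(S_1/T_1)^{1-\alpha}$ & \cite{PS11}\\\hline
\end{tabular}
\caption{Two logarithmic and two power functionals ($\alpha\ne1$). The estimates $\hat p_k,\hat q_k$ are evaluated at $X_i$, and $s_0=k/n$. The variables $S_1\sim\mathrm{Beta}(k,n-k)$ and $T_1\sim\mathrm{Beta}(k,n+1-k)$ are independent, so all corrections are known constants.}
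\label{tab}
\end{table}

\section{Problem statement and notation}

We observe independent samples $X_1,\dots,X_n\sim P$ and, for divergences, $Y_1,\dots,Y_n\sim Q$. The densities $p,q$ are taken with respect to Lebesgue measure $\mu$, and $q>0$ wherever $p>0$. Formulas are written for two densities. For functionals of one density, everything that refers to $Q$ or to the second argument of $f$ is to be deleted.

Fix any norm on $\R^D$. Let $B(x,r)$ be its open ball, and put $c_D:=\mu(B(0,1))$. Let $\gamma\le5^D$ be the least number of sets of diameter at most $1$ that cover the unit sphere. Throughout, $1\le k<n$ and $s_0:=k/n$.

\begin{definition}
{\bf ($k$-NN neighborhoods)} Let $\e_k(X_i)$ be the distance from $X_i$ to its $k$th nearest neighbor among the other $X_j$, and let $\delta_k(x)$ be the distance from $x$ to its $k$th nearest neighbor among the $Y_j$. Let $\F_i$ be the $\sigma$-field generated by $X_i$ and by the indices and positions of its $k$ nearest neighbors among the $X_j$. Let $N=N_{k,D}$ be the largest number of balls $B(x_i,\e_k(x_i))$ with a common point, over all finite sets of more than $k$ distinct points $x_i$. Put $K:=8N+1$.
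\end{definition}

Spheres are Lebesgue null, so ties between distances have probability zero. The letters $C,c$ and the symbols $O(\cdot)$, $\asymp$ hide positive constants that depend only on $D$, the norm, $\alpha$, and the parameters of the assumptions in force. \emph{They never depend on $k$ or $n$.}

\section{Estimator}

\subsection{$k$-NN density estimates and local averages}

The $k$-NN density estimates are
\[\hat p_k(X_i)=\frac{s_0}{c_D\e_k^D(X_i)},\qquad \hat q_k(x)=\frac{s_0}{c_D\delta_k^D(x)}.\]
For $s\in(0,1)$, let $r_s(x)$ be the least radius with $P(B(x,r_s(x)))=s$. Put $v_s(x):=c_Dr_s^D(x)$ and $\bar p_s(x):=s/v_s(x)$, and define $\bar q_t$ from $Q$ in the same way. Let
\[S_i:=P(B(X_i,\e_k(X_i))),\qquad T_i:=Q(B(X_i,\delta_k(X_i))).\]
Given $X_i$, these are $k$th order statistics of two independent uniform samples. Hence $X_i,S_i,T_i$ are independent, and $S_i,T_i$ have the Beta laws in Table~\ref{tab}. Almost surely,
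\[\hat p_k(X_i)=\bar p_{S_i}(X_i)\,s_0/S_i,\qquad \hat q_k(X_i)=\bar q_{T_i}(X_i)\,s_0/T_i.\]

\subsection{Bias-corrected functional estimators}

We study estimators
\begin{equation}\label{eq:est}
\hat F=\frac1n\sum_{i=1}^n\xi_i,\qquad \xi_i=\varphi(\hat p_k(X_i),\hat q_k(X_i)),
\end{equation}
with $\varphi$ measurable. In \cite{SP16}, $\varphi$ is $f$ composed with a correction chosen so that
\begin{equation}\label{eq:corr}
\E[\xi_1\mid X_1]=\E\big[f(\bar p_{S_1}(X_1),\bar q_{T_1}(X_1))\mid X_1\big].
\end{equation}
For the logarithmic and the power functionals of Table~\ref{tab} we have, respectively,
\begin{equation}\label{eq:rep}
\xi_i=f(\bar p_{S_i}(X_i),\bar q_{T_i}(X_i))+Z_i,\qquad
\xi_i=f(\bar p_{S_i}(X_i),\bar q_{T_i}(X_i))\,Z_i.
\end{equation}
In the first case $Z_i$ is $\log(T_i/S_i)$ minus its mean, so \eqref{eq:corr} holds. In the second case $Z_i$ is $(S_i/T_i)^{1-\alpha}$ divided by its mean. There we work directly from \eqref{eq:rep}, and always assume $k>2|\alpha-1|$. The customary versions of the four estimators differ from ours by a deterministic term $O(1/n)$ or factor $1+O(1/n)$. In the Shannon case we write $\hat H$ for $\hat F$ and $H:=\E\log p(X)$.

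\section{Related work}

\subsection{Estimating information theoretic functionals}

Birg\'e and Massart \cite{BM95} showed that the parametric rate for smooth functionals requires $\beta\ge D/4$. Entropy estimation is harder when the density can be arbitrarily small \cite{HJWW20}. Exponential concentration is known for kernel plug-in estimators when the density is bounded away from zero \cite{SP14}. P\'al et al.\ \cite{PPS10} gave a high-probability bound for nearest neighbor estimators of R\'enyi entropy with $\alpha<1$ and bounded support.

\subsection{Prior analysis of $k$-NN estimators}

{\bf Variance:} The finite-sample bounds in \cite{BD15,SP16,GOV18,JGH18,Ryu22} come from the Efron--Stein inequality and are aimed at fixed $k$. Under smoothness conditions, the asymptotic variance is known for fixed $k$ \cite{DF17} and for $k$ diverging within a prescribed range \cite{BSY19,BS23}. For the KL divergence, Zhao and Lai \cite{ZL20} obtained variance $O(n^{-1}\log^6n)$ for fixed $k$ and bounded $p/q$, and noted that this leaves out two Gaussians with different means. Theorem~\ref{thm:var}(c) removes the logarithms and covers that example.

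{\bf Bias:} Jiao et al.\ \cite{JGH18} showed that $\hat H$ is nearly minimax over H\"older balls. Zhao and Lai \cite{ZL20} did the same for the KL divergence estimator with $\beta=2$, in classes where the bias exponent is at most $2/(D+2)$. Ryu et al.\ \cite{Ryu22} constructed corrections for general $f$ and proved bias exponents up to $\min\{\beta,1\}/D$. Weighted combinations over $k$ can exploit higher smoothness \cite{BSY19,BS23}. Berrett and Samworth \cite{BS23} also showed that, for $\beta\le1$ and diverging $k$, the first-order smoothing error cancels on integration. Our bias bound uses this idea. What it adds is uniformity in $k$, including fixed $k$, on the scale of assumptions of \cite{SP16}.

\subsection{Inequalities for dependent sums}

When the dependence structure is deterministic, inequalities of the form \eqref{eq:main} are due to Hoeffding \cite{H63}, Finner \cite{F92} and Janson \cite{J04}. For nearest neighbor graphs, there are moment bounds for $k=1$ \cite{BB83}, exponential bounds for the leave-one-out classification error \cite{DGL96,CM18}, and moderate deviation results for Poisson input \cite{ERS15}. We know of no earlier version of \eqref{eq:main} for these graphs, nor of a Bernstein inequality for $\hat H$ at general densities.

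Our proof borrows two ideas. One is the duality between H\"older-type inequalities and subadditivity of entropy \cite{CC09}. The other comes from communication complexity: Lemma~\ref{lem:split} is a relative entropy form of the inequality between internal and external information cost \cite{BBCR13}, in its version for partitions into rectangles \cite{KRV15}.

\section{Discussion of assumptions}

Inequality \eqref{eq:main} needs no assumptions. To turn it into a tail bound for $\hat H$, we need one summand to have an exponential moment. The following is enough.
\begin{enumerate}[label=\textbf{(A\arabic*)}]
\item For some $\omega\in(0,1]$ and $R<\infty$, $\ \E_{X\sim P}[p(X)^\omega+\|X\|^\omega]\le R$.
\end{enumerate}
To control the bias we use the setting of \cite{SP16}, in which the densities vanish smoothly at the boundary of $\X:=[0,1]^D$.
\begin{enumerate}[label=\textbf{(A\arabic*)},start=2]
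\item The densities vanish outside $\X$ and are $\beta$-H\"older on $\R^D$, with $\beta\in(0,2]$. That is, each differs at $y$ from its Taylor polynomial of degree $\lceil\beta\rceil-1$ at $x$ by at most $L\|y-x\|^\beta$.
\end{enumerate}
Put $\nu:=\min\{\beta,1\}$, $p^*:=\sup p$, and
\[p_*(x):=\inf_{0<r\le\operatorname{diam}\X}\frac{P(B(x,r))}{\mu(B(x,r))},\]
and similarly for $q$. Under (A2), $p^*\le C$, and both $p(x)$ and $\bar p_s(x)$ lie in $[p_*(x),p^*]$ for $x\in\X$. For $f\in C^2$ and $\lambda\ge0$, let $\theta:=\lambda(1+D/\beta)$ and
\[M_\lambda(x):=\sup_{\substack{p_*(x)/2\le w\le p^*\\ q_*(x)/2\le z\le q^*}}\ (w\wedge z)^{-\theta}\sum_{1\le i+j\le2}w^iz^j\,|\partial_w^i\partial_z^jf(w,z)|.\]
The last two assumptions limit the weight of regions where a density is small.
\begin{enumerate}[label=\textbf{(A\arabic*)},start=3]
\item For some $\lambda\in(0,2\nu/D]$, $\ C_\lambda:=\E_{X\sim P}[M_\lambda(X)]<\infty$.
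\item For some $\lambda'\in(0,\nu/D]$, $\ V_{\lambda'}:=\E_{X\sim P}[(1+p(X)/q(X))M_{\lambda'}^2(X)]<\infty$. For the power functionals, $\lambda'=0$ is also allowed.
\end{enumerate}
Dependence on $C_\lambda$ and $V_{\lambda'}$ is always indicated.

For the logarithmic functionals, $M_\lambda\asymp(p_*\wedge q_*)^{-\theta}$. For all four functionals, the sum in $M_\lambda$ is comparable to $w|\partial_wf|$ and to $z|\partial_zf|$. Therefore
\[M_{\beta/D}\le C\big(p_*^{-\beta/D}\sup|\partial_wf|+q_*^{-\beta/D}\sup|\partial_zf|\big),\]
with suprema over $[p_*,p^*]\times[q_*,q^*]$. The bias bound of \cite{SP16} assumes that the right side is $P$-integrable, so its hypothesis implies (A3) with $\lambda=\beta/D$.

\section{Preliminary lemmas}

This section collects the ingredients of the proofs, which are in the appendix. The first is Stone's cone argument \cite{S77,DGL96}.

\begin{lemma}\label{lem:cone}
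{\bf (Overlap of $k$-NN Balls)} We have $k\le N\le\gamma k$, and so $K\le9\gamma k$. For all $y\in\R^D$ and $s>0$,
\[P\{x:P(B(x,\|x-y\|))\le s\}\le\gamma s.\]
\end{lemma}

We prove \eqref{eq:main} by bounding how much of a change of measure can be seen from the neighborhoods. A \emph{tilt} is a random variable $h$ with $\E h=1$ that is bounded away from $0$ and $\infty$. For $\sigma$-fields $\G,\Hc$, put
\[h_\G:=\E[h\mid\G],\qquad \I(\G):=\E[h_\G\log h_\G],\qquad \I(\G\mid\Hc):=\I(\G\vee\Hc)-\I(\Hc).\]
Thus $\I(\G)$ is the relative entropy of $h\,d\pr$ with respect to $\pr$ on $\G$. It is nonnegative and increasing in $\G$. In this notation, random variables stand for the $\sigma$-fields they generate. The next lemma handles deterministic balls.

\begin{lemma}\label{lem:censor}
{\bf (Censoring)} Let $W_1,\dots,W_m$ be independent random points. Let $B_1,\dots,B_l$ be Borel sets, no more than $N$ of which share a point. Put $\chi_i(w):=w$ for $w\in B_i$ and $\chi_i(w):=\dagger$ otherwise, and let $\Cc_i:=\sigma(\chi_i(W_1),\dots,\chi_i(W_m))$. Then, for every tilt $h=h(W_1,\dots,W_m)$,
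\[\sum_i\I(\Cc_i)\le2N\,\E[h\log h].\]
\end{lemma}

The $k$-NN balls are random. However, once part of the sample is revealed, its own $k$-NN balls are fixed, and they contain the true ones. The following lemma lets us condition on each of two parts in turn. Write $X_J:=(X_j)_{j\in J}$.

\begin{lemma}\label{lem:split}
{\bf (Splitting a Neighborhood)} Let $J,J'$ partition $\{1,\dots,n\}\setminus\{i\}$. For every tilt $h=h(X_1,\dots,X_n)$,
\[\I(\F_i)\le\I(X_i)+\I(\F_i\mid X_{J\cup\{i\}})+\I(\F_i\mid X_{J'\cup\{i\}}).\]
\end{lemma}

The remaining lemmas concern a single summand.

\begin{lemma}\label{lem:mom}
{\bf (Moments)} Let $U$ be $S_1/s_0$ or $T_1/s_0$.
\begin{enumerate}[label=(\alph*)]
\item For fixed $a\in\R$ and all integers $k>-a$, $\E U^a=1+O(1/k)$ and $\E U^a\ge c$, with constants depending only on $a$.
\item For $y\ge-k/2$, $\ \log\E(S_1/s_0)^y\le3(|y|+y^2)/k$.
\item Under (A1), if $k\le n/2$, then $\E\exp(c|\log\hat p_k(X_1)|)\le C$.
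\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:smooth}
{\bf (Smoothing Error)} Assume (A2) and $f\in C^2$. For $s,t\in(0,1)$ and $p(x)>0$, let $\Delta(x):=f(\bar p_s(x),\bar q_t(x))-f(p(x),q(x))$.
\begin{enumerate}[label=(\alph*)]
\item If $0<\lambda\le\nu/D$, then $|\Delta(x)|\le CM_\lambda(x)(s\vee t)^\lambda$.
\item Under (A3), $\ |\int\Delta\,dP|\le CC_\lambda(s\vee t)^\lambda$.
\end{enumerate}
\end{lemma}

Part (b) allows twice the exponent of part (a), because the linear part of $\Delta$ cancels on integration.

\section{Main results}

We first state the general inequality, and then the bounds on bias, variance and tails.

\begin{theorem}\label{thm:comp}
{\bf (Comparison with Independent Sums)} Let $X_1,\dots,X_n$ be independent, each with a density on $\R^D$, and let $\xi_i$ be any real $\F_i$-measurable random variables. Then \eqref{eq:main} holds. If the $\xi_i$ are square integrable, then also
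\begin{equation}\label{eq:var}
\Var\Big[\sum_i\xi_i\Big]\le K\sum_i\Var[\xi_i].
\end{equation}
\end{theorem}

In particular, every one-sample estimator \eqref{eq:est} with a finite mean satisfies
\begin{equation}\label{eq:mgf}
\E\exp\Big(y\,\frac nK(\hat F-\E\hat F)\Big)\le\big(\E e^{y(\xi_1-\E\xi_1)}\big)^{n/K},\qquad y\in\R.
\end{equation}
So the inequalities of Hoeffding, Bennett and Bernstein apply to $\hat F$ with sample size $n/K$.

\begin{theorem}\label{thm:bias}
{\bf (Bias Bound)} Assume (A2) and (A3). Let $\hat F$ be one of the estimators in Table~\ref{tab}, or any integrable estimator satisfying \eqref{eq:corr}. Then
\[|\E\hat F-F|\le CC_\lambda\Big(\frac kn\Big)^\lambda.\]
\end{theorem}

\begin{theorem}\label{thm:var}
{\bf (Variance Bound)} Let $\hat F$ be as in \eqref{eq:est}, with $\E\xi_1^2<\infty$. Let $g\in L^2(P)$ be arbitrary, and put $\zeta_i:=\xi_i-g(X_i)$.
\begin{enumerate}[label=(\alph*)]
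\item For one density,
\[\Var[\hat F]\le\frac Kn\Var[\xi_1]\qquad\text{and}\qquad\Var[\hat F]\le\frac2n\Var[g(X_1)]+\frac{2K}n\Var[\zeta_1].\]
\item For two densities,
\[\Var[\hat F]\le\frac2n\Var[g(X_1)]+\frac{32\gamma k}n\,\E\Big[\Big(1+\frac{p(X_1)}{q(X_1)}\Big)\Big(1+\frac{T_1}{s_0}\Big)^2\zeta_1^2\Big].\]
\end{enumerate}
In the next two cases, $\E\xi_1^2<\infty$ holds automatically.
\begin{enumerate}[label=(\alph*),start=3]
\item Suppose $P$ and $Q$ each satisfy (A1), $\int(p/q)^{1+\omega}dP\le R$, and $k\le n/2$. Then the KL divergence estimator has variance at most $Ck/n$.
\item Under (A2) and (A4), each estimator in Table~\ref{tab} satisfies
\[\Var[\hat F]\le CV_{\lambda'}\Big(\frac1n+\Big(\frac kn\Big)^{1+2\lambda'}\Big).\]
\end{enumerate}
\end{theorem}

Part (a) replaces the factor $2(1+N_{k,D})(3+4k)$ of \cite{SP16} by $8N_{k,D}+1$, and needs neither monotonicity nor differentiability of $\varphi$. In part (d), the remaining factor $k$ is offset by the variance of $Z_1$, which is $O(1/k)$.

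\begin{theorem}\label{thm:tail}
{\bf (Concentration Bound)} Let $t>0$.
\begin{enumerate}[label=(\alph*)]
\item Under (A1), for $k\le n/2$,
\[\pr\big[|\hat H-\E\hat H|>t\big]\le2\exp\Big(-c\,\frac nk\min\{t,t^2\}\Big).\]
\item Under (A2) and (A3), for every $k<n$, with probability at least $1-5e^{-t}$,
\[|\hat H-H|\le C\Big(\Big(\frac kn\Big)^\lambda+\sqrt{\frac tn}+\frac tn\Big),\]
where $C$ depends also on $C_\lambda$.
\end{enumerate}
\end{theorem}

Neither the size of $K$ nor the factor $k$ in Theorem~\ref{thm:tail}(a) is an artifact of the proof.

\begin{theorem}\label{thm:lower}
{\bf (Lower Bounds)}
\begin{enumerate}[label=(\alph*)]
\item For every norm, $D$, $k$ and $n>N$, there are a density and $\F_i$-measurable indicators $\xi_i$ such that, for an IID sample,
\[\Var\Big[\sum_i\xi_i\Big]\ge\frac N{64}\sum_i\Var[\xi_i]>0.\]
Hence \eqref{eq:main} and \eqref{eq:var} fail for $K<N/64$.
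\item For all $k\le n/2$ there is a density $p\le C$ on $\X$, depending on $k$ and $n$, for which $\Var[\hat H]\ge k/n$.
\end{enumerate}
\end{theorem}

\section{Conclusions and discussion}

We have shown that a $k$-NN average has effective sample size of order at least $n/N_{k,D}$, and that no more can be guaranteed in general. Adding the bound of Theorem~\ref{thm:var}(d) to the square of the bound of Theorem~\ref{thm:bias} gives the following.

\begin{corollary}
{\bf (MSE Bound)} Assume (A2), (A3) and (A4) with $\lambda'\ge\lambda-1/2$. Then each estimator in Table~\ref{tab} satisfies
\[\E\big[(\hat F-F)^2\big]\le C(C_\lambda^2+V_{\lambda'})\Big(\Big(\frac kn\Big)^{2\lambda}+\frac1n\Big).\]
\end{corollary}

For example, let $\beta\le1$, and let $p$ and $q$ satisfy (A2) and be comparable on $\X$ to $\operatorname{dist}(x,\partial\X)^\beta$. The distance to the boundary is concave on $\X$, so $p_*\asymp p$ and $q_*\asymp q$. For the logarithmic functionals, (A3) and (A4) then hold with $\lambda'=\lambda/2$ whenever
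\[\lambda\le\frac{2\beta}D\qquad\text{and}\qquad\lambda<\frac{1+\beta}{\beta+D}.\]
With $D=2$, $\beta=1/2$ and $k$ fixed, the mean squared error is $O(1/n)$. The exponent $\beta/D$ gives only $O(n^{-1/2})$.

{\bf Choice of $k$:} Over bounded densities on $\X$, the worst-case variance of $\hat H$ is exactly of order $k/n$, by Theorems~\ref{thm:tail}(a) and \ref{thm:lower}(b). So increasing $k$ can increase the variance. This happens when the density has separated clusters of mass about $k/n$. Under (A2) and (A4), the variance stays $O(1/n)$ for all $k\le n^{2\lambda'/(1+2\lambda')}$.

{\bf Limitations:} We do not prove a lower bound matching the exponent $\lambda$, and we do not exploit smoothness beyond $\beta=2$. For divergences we bound only the first two moments. Theorem~\ref{thm:tail} has no analogue for R\'enyi entropy with $\alpha>1$, since that estimator has infinite moments of order $k/(\alpha-1)$ and above.

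\appendix

\section{Proofs of Lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:cone}]
A tight cluster of $k$ points and one distant point show that $N\ge k$.

Translate so that $y=0$. A cover of the unit sphere by $\gamma$ closed sets of diameter at most $1$ gives $\gamma$ cones that cover $\R^D$. If $x,x'$ lie in one cone and $0<\|x'\|\le\|x\|$, then
\[\|x-x'\|\le\|x\|-\|x'\|+\|x'\|\,\Big\|\frac x{\|x\|}-\frac{x'}{\|x'\|}\Big\|\le\|x\|.\]
The conclusion also holds for $x'=0$.

Suppose one cone contained $k+1$ centers whose balls contain $0$. The farthest of them, $x$, would have $k$ other points within distance $\|x\|<\e_k(x)$, which is impossible. So $N\le\gamma k$.

Finally, let $E$ be the set of $x$ in one cone with $P(B(x,\|x\|))\le s$. For $x\in E$, the set $E\cap\{x':\|x'\|\le\|x\|\}$ lies in the closed ball of radius $\|x\|$ about $x$, so it has mass at most $s$. Letting $\|x\|$ increase to its supremum over $E$ gives $P(E)\le s$.
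\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:censor}]
First let $m=1$. For $t\in[0,1]$, put $h_t:=1+t(h-1)$ and let $\E_t$ denote expectation under $h_t\,d\pr$. Define
\[u:=\frac{h-1}{h_t},\qquad u_i:=\E_t[u\mid\Cc_i]=\frac{h_{\Cc_i}-1}{1+t(h_{\Cc_i}-1)}.\]
These have mean zero under $\E_t$. The function $t\mapsto\E[h_t\log h_t]$ and its derivative vanish at $0$, and its second derivative is $\E_tu^2$. The same applies with $h_{\Cc_i}$ in place of $h$. Hence
\begin{equation}\label{eq:taylor}
\E[h\log h]=\int_0^1(1-t)\,\E_tu^2\,dt,\qquad \I(\Cc_i)=\int_0^1(1-t)\,\E_tu_i^2\,dt.
\end{equation}
Let $W,W'$ be independent copies of $W_1$ under $h_t\,d\pr$. Each $u_i$ is constant off $B_i$, so at most $2N$ of the differences $u_i(W)-u_i(W')$ are nonzero. By Cauchy--Schwarz,
\[\E_t\Big(\sum_iu_i\Big)^2=\frac12\E\Big(\sum_i(u_i(W)-u_i(W'))\Big)^2\le2N\sum_i\E_tu_i^2.\]
Since $\sum_i\E_tu_i^2=\E_t[u\sum_iu_i]$, a second use of Cauchy--Schwarz gives $\sum_i\E_tu_i^2\le2N\E_tu^2$. With \eqref{eq:taylor}, this proves the case $m=1$.

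For general $m$, the chain rule gives
\[\I(\Cc_i)=\sum_j\I\big(\chi_i(W_j)\mid\chi_i(W_1),\dots,\chi_i(W_{j-1})\big)\le\sum_j\I\big(\chi_i(W_j)\mid W_1,\dots,W_{j-1}\big).\]
The inequality is convexity of relative entropy, since under $\pr$ the law of $\chi_i(W_j)$ is unaffected by either conditioning. Sum over $i$ and apply the case $m=1$ to the tilted conditional law of $W_j$. The result is at most $2N\sum_j\I(W_j\mid W_1,\dots,W_{j-1})=2N\,\E[h\log h]$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:split}]
We use only that the $X_j$ are independent and have densities. Call $(\G,\G',\Hc)$ \emph{admissible} if $\Hc\subset\G\cap\G'$ and $\G,\G'$ are conditionally independent given $\Hc$ under $\pr$. For such a triple, put $\tilde h:=h_\G h_{\G'}/h_\Hc$. Since $\E[h_{\G'}\mid\G]=h_\Hc$, we have $\tilde h_\G=h_\G$, and likewise $\tilde h_{\G'}=h_{\G'}$. Thus $\tilde h$ is a tilt, and
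\begin{equation}\label{eq:glue}
\E[\tilde h\log\tilde h]=\I(\G)+\I(\G')-\I(\Hc)=\E[h\log\tilde h]\le\E[h\log h].
\end{equation}

Let $\G_0:=\sigma(X_{J\cup\{i\}})$ and $\G_0':=\sigma(X_{J'\cup\{i\}})$. The triple $(\G_0,\G_0',\sigma(X_i))$ is admissible.

The triple $(\G_0\vee\F_i,\G_0'\vee\F_i,\F_i)$ is admissible too. To see this, fix $X_i$, a set of $k$ other indices, and their positions, the farthest being at distance $r$ from $X_i$. These are the nearest neighbors exactly when every remaining $X_j$ satisfies $\|X_j-X_i\|>r$. That is a product event, so the remaining points are independent given $\F_i$.

Form $\tilde h$ from the second triple. It has the same conditional expectations as $h$ on $\G_0$, $\G_0'$ and $\sigma(X_i)$. Apply the inequality in \eqref{eq:glue} to $\tilde h$ and the first triple, and then the first equality in \eqref{eq:glue} to $h$ and the second triple:
\[\I(\G_0)+\I(\G_0')-\I(X_i)\le\E[\tilde h\log\tilde h]=\I(\G_0\vee\F_i)+\I(\G_0'\vee\F_i)-\I(\F_i).\]
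Rearranging gives the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mom}]
(a) With $n'=n$ or $n+1$,
\[\E U^a=\frac{\Gamma(k+a)}{\Gamma(k)k^a}\cdot\frac{\Gamma(n')n^a}{\Gamma(n'+a)}.\]
Over integers $j>-a$, $j\ge1$, the ratio $\Gamma(j+a)/(\Gamma(j)j^a)$ is positive and equals $1+O(1/j)$. This proves (a).

(b) Let $\Lambda(y):=\log\E(S_1/s_0)^y$, and let $\psi$ be the digamma function. For $y\ge-k/2$,
\[0\le\Lambda''(y)\le\psi'(k+y)\le2/k+4/k^2\le6/k.\]
Since $\Lambda(0)=\Lambda(1)=0$, we get $|\Lambda'(0)|\le3/k$. Taylor's formula gives (b).

(c) By Jensen's inequality, $\bar p_s(x)^\omega\le s^{-1}\int_{B(x,r_s(x))}p^{1+\omega}d\mu$. If $y\in B(x,r_s(x))$, then $P(B(x,\|x-y\|))\le s$. So Fubini's theorem and Lemma~\ref{lem:cone} give $\int\bar p_s^{\,\omega}dP\le\gamma R$ for every $s$. By independence of $X_1$ and $S_1$, and by (a),
\[\E\,\hat p_k(X_1)^{\omega/2}\le\sqrt{\gamma R}\;\E(S_1/s_0)^{-\omega/2}\le C.\]

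For negative powers, let $\pi$ be the probability measure with density proportional to $(1+\|y\|)^{-D-1}$. Put $B_i:=B(X_i,\e_k(X_i))$ and $\rho:=\|X_1\|+\e_k(X_1)$. Then
\[1/\hat p_k(X_1)\le C(1+\rho)^{D+1}\pi(B_1)/s_0.\]
Since $\sum_i\pi(B_i)\le N$, we have $\E\pi(B_1)\le\gamma s_0$. Let $\rho'$ be the $k$th smallest of $\|X_2\|,\dots,\|X_n\|$. Then $\rho\le2\|X_1\|+\rho'$ and $(n-k)(\rho')^\omega\le\sum_{j\ge2}\|X_j\|^\omega$, so $\E(1+\rho)^\omega\le C$. Cauchy--Schwarz and Jensen's inequality now give $\E\,\hat p_k(X_1)^{-\omega/(2D+2)}\le C$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
Put
\[u:=s\vee t,\qquad \tau=\tau_u:=u^{\beta/(\beta+D)},\qquad m:=p\wedge q,\qquad \kappa:=\frac\nu D\Big(1+\frac D\beta\Big).\]
Then $\tau^\theta=u^\lambda$. We have $\theta\le\kappa$ in (a) and $\theta\le2\kappa$ in (b).

{\bf Local estimates.} For $r=\|y-x\|$,
\begin{equation}\label{eq:osc}
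|p(y)-p(x)|\le C\big(r^\beta+p(x)^{1-\nu/\beta}r^\nu\big).
\end{equation}
This is immediate for $\beta\le1$. For $\beta>1$, nonnegativity of $p$ gives $b\|\nabla p(x)\|_*\le p(x)+Lb^\beta$ for all $b>0$, where $\|\cdot\|_*$ is the dual norm. Hence $\|\nabla p(x)\|_*\le(1+L)p(x)^{1-1/\beta}$, and \eqref{eq:osc} follows.

Call $x$ \emph{regular} if $m(x)\ge A\tau$, where $A\ge1$ is a constant. For regular $x$, put
\[\ell(x):=\Big(\frac{2u}{c_Dm(x)}\Big)^{1/D},\qquad \eta(x):=\Big(\frac\tau{m(x)}\Big)^\kappa.\]
Since $\ell^\beta/m\asymp(\tau/m)^{1+\beta/D}$, \eqref{eq:osc} shows that, for $A$ large enough,
\begin{equation}\label{eq:reg}
\Big|\frac{p(y)}{p(x)}-1\Big|\vee\Big|\frac{q(y)}{q(x)}-1\Big|\le C\eta(x)\le\frac12\qquad\text{for }y\in B(x,\ell(x)).
\end{equation}
This ball therefore has mass at least $u$ under both $P$ and $Q$, and it contains the balls that define $\bar p_s(x)$ and $\bar q_t(x)$. So \eqref{eq:reg} also holds with $\bar p_s(x),\bar q_t(x)$ in place of $p(y),q(y)$.

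For a single density we have the dichotomy
\begin{equation}\label{eq:dich}
\frac{\bar p_s(x)}{p(x)}\in\Big[\frac12,\frac32\Big]\ \text{ if }p(x)\ge A\tau,\qquad \bar p_s(x)\le C\tau\ \text{ if }p(x)<A\tau,
\end{equation}
and likewise for $\bar q_t$. The first case is the argument above with $m=p$. In the second case, if $r_s^\beta(x)\le\tau$ we use \eqref{eq:osc}. Otherwise $\bar p_s(x)\le u/(c_D\tau^{D/\beta})=\tau/c_D$.

{\bf Irregular points.} Move from $(p(x),q(x))$ to $(\bar p_s(x),\bar q_t(x))$ one coordinate at a time. Along this path,
\[|df|\le M_\lambda(x)(w\wedge z)^\theta\big(|dw|/w+|dz|/z\big).\]
By \eqref{eq:dich}, a coordinate that starts below $A\tau$ stays below $C\tau$. Moving it costs at most $M_\lambda(x)\int_0^{C\tau}w^{\theta-1}dw$. At an irregular point there is at least one such coordinate, so $w\wedge z\le C\tau$ on the whole path. Any other coordinate changes by a bounded factor. Hence
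\begin{equation}\label{eq:irr}
|\Delta(x)|\le CM_\lambda(x)\tau^\theta\qquad\text{for irregular }x.
\end{equation}

{\bf Proof of (a).} For regular $x$, the mean value theorem gives $|\Delta|\le CM_\lambda m^\theta\eta$. Since $\theta\le\kappa$, we have $m^\theta\eta\le\tau^\theta$. Together with \eqref{eq:irr}, this proves (a).

{\bf Proof of (b).} Let $E$ be the set of regular points, and put $\Psi:=pM_\lambda m^\theta$. Since $\theta\le2\kappa$,
\[\int_E\Psi\eta^2\,d\mu\le C_\lambda\tau^\theta.\]
By \eqref{eq:irr}, it suffices to bound $|\int_Ep\Delta\,d\mu|$ by a constant times this integral. On $E$, Taylor's formula gives
\[p\Delta=\phi_1(\bar p_s-p)+\phi_2(\bar q_t-q)+O(\Psi\eta^2),\qquad \phi_1:=p\,\partial_wf(p,q),\quad\phi_2:=p\,\partial_zf(p,q).\]
For $x\in E$ and $y\in B(x,\ell(x))$, the definition of $M_\lambda$ and \eqref{eq:reg} give
\begin{equation}\label{eq:phi}
|\phi_1(x)|\le\Psi(x)/p(x),\qquad|\phi_1(y)-\phi_1(x)|\le C\eta(x)\Psi(x)/p(x).
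\end{equation}
The same bounds hold for $\phi_2$ with $q(x)$ in the denominators. The two linear terms are therefore handled identically, and we treat the first. It is
\[\int_E\phi_1(\bar p_s-p)\,d\mu=\int_E\int_{\R^D}\Phi(x,y)(p(y)-p(x))\,dy\,dx,\qquad \Phi(x,y):=\frac{\phi_1(x)}{v_s(x)}1_{\{\|x-y\|<r_s(x)\}}.\]

Suppose $y\notin E$ and $\Phi(x,y)\ne0$. Then $m(x)\le2m(y)<2A\tau$, so $\eta(x)\ge c$. Such pairs contribute at most $C\int_E\Psi\eta^2d\mu$.

By symmetry, the pairs in $E\times E$ contribute
\[\frac12\iint_{E\times E}\big(\Phi(x,y)-\Phi(y,x)\big)\big(p(y)-p(x)\big)\,dy\,dx.\]
This integrand is symmetric, so it suffices to bound its absolute value on $\{r_s(y)\le r_s(x)\}$. There it vanishes unless $\|x-y\|<r_s(x)$. For such $y$ we have $\eta(y)\le2^\kappa\eta(x)$, and so
\[\frac{v_s(y)}{v_s(x)}=\frac{\bar p_s(x)}{\bar p_s(y)}=1+O(\eta(x)).\]
The same estimate holds for the reciprocal and for $r_s(y)/r_s(x)$. With \eqref{eq:phi}, this gives
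\[|\Phi(x,y)-\Phi(y,x)|\le\frac{C\Psi(x)}{p(x)v_s(x)}\Big(\eta(x)+1_{\{\|x-y\|\ge(1-C\eta(x))r_s(x)\}}\Big).\]
The integral of the right side over $y\in B(x,r_s(x))$ is at most $C\eta(x)\Psi(x)/p(x)$. Since $|p(y)-p(x)|\le C\eta(x)p(x)$ on that ball, these pairs also contribute at most $C\int_E\Psi\eta^2d\mu$.
\end{proof}

\section{Proof of the Comparison Inequality}

\begin{proof}[Proof of Theorem~\ref{thm:comp}]
We first show that every tilt $h=h(X_1,\dots,X_n)$ satisfies
\begin{equation}\label{eq:sub}
\sum_i\I(\F_i)\le K\,\E[h\log h].
\end{equation}

{\bf Revealing a fixed subset.} Fix $G\subset\{1,\dots,n\}$. For $i\in G$, let $B_i$ be the open $k$-NN ball of $X_i$ within the subsample $X_G$. If $|G|\le k$, let $B_i:=\R^D$. In either case at most $N$ of these sets share a point.

If $j\notin G$ is one of the $k$ nearest neighbors of $X_i$ in the full sample, then $X_j\in B_i$ almost surely. So $\F_i$ is determined by $X_G$ and the censored points $\chi_i(X_j)$, $j\notin G$. Given $X_G$, the sets $B_i$ are fixed. Apply Lemma~\ref{lem:censor} to the points outside $G$, with tilt $h/\E[h\mid X_G]$, and average over the tilted law of $X_G$. This gives
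\begin{equation}\label{eq:G}
\sum_{i\in G}\I(\F_i\mid X_G)\le2N\big(\E[h\log h]-\I(X_G)\big)\le2N\,\E[h\log h].
\end{equation}

{\bf Averaging over subsets.} Average Lemma~\ref{lem:split} over the $2^{n-1}$ choices of $J$. Both $J\cup\{i\}$ and $J'\cup\{i\}$ range over all sets that contain $i$, so
\[\I(\F_i)\le\I(X_i)+\frac4{2^n}\sum_{G\ni i}\I(\F_i\mid X_G).\]
By independence, $\prod_i\E[h\mid X_i]$ is a tilt. Hence
\[\sum_i\I(X_i)=\E\Big[h\log\prod_i\E[h\mid X_i]\Big]\le\E[h\log h].\]
Summing over $i$ and using \eqref{eq:G} for each of the $2^n$ sets $G$ proves \eqref{eq:sub}.

{\bf Duality.} Suppose the $\xi_i$ are bounded. Put $\Sigma:=\sum_i\xi_i$ and $h:=e^{\Sigma/K}/\E e^{\Sigma/K}$. By Jensen's inequality, $\E[h\xi_i]-\I(\F_i)\le\log\E e^{\xi_i}$. So, by \eqref{eq:sub},
\[K\log\E e^{\Sigma/K}=\E[h\Sigma]-K\,\E[h\log h]\le\sum_i\big(\E[h\xi_i]-\I(\F_i)\big)\le\sum_i\log\E e^{\xi_i}.\]
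This is \eqref{eq:main}. Applying it to $y(\xi_i-\E\xi_i)$ and letting $y\to0$ gives \eqref{eq:var}.

For unbounded $\xi_i$, truncate to $[-b,b]$ and let $b\to\infty$. Inequality \eqref{eq:var} passes to the limit in $L^2$. For \eqref{eq:main} we may assume that the right side is finite. We then use dominated convergence on the right and Fatou's lemma on the left.
\end{proof}

\section{Proof of Bias Bound}

\begin{proof}[Proof of Theorem~\ref{thm:bias}]
On the rectangle that defines $M_\lambda(x)$, integrating the first derivatives gives $|f|\le|f(p^*,q^*)|+CM_\lambda(x)$. So $F$ is finite, and we may integrate over $X_1$ first. Recall that $X_1$ is independent of $(S_1,T_1)$.

Under \eqref{eq:corr}, Lemma~\ref{lem:smooth}(b) gives
\[|\E\hat F-F|\le CC_\lambda\,\E(S_1\vee T_1)^\lambda.\]
For the power functionals, \eqref{eq:rep} and $\E Z_1=1$ give instead
\[|\E\hat F-F|\le CC_\lambda\,\E[Z_1(S_1\vee T_1)^\lambda].\]
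Bound $(S_1\vee T_1)^\lambda$ by $S_1^\lambda+T_1^\lambda$. By Lemma~\ref{lem:mom}(a), both expectations are at most $Cs_0^\lambda$.
\end{proof}

\section{Proof of Variance Bound}

\begin{proof}[Proof of Theorem~\ref{thm:var}]
Put $\bar\zeta:=n^{-1}\sum_i\zeta_i$, so that $\Var[\hat F]\le2\Var[g(X_1)]/n+2\Var[\bar\zeta]$.

{\bf Part (a).} Apply \eqref{eq:var} to the $\xi_i$ and to the $\zeta_i$.

{\bf Part (b).} Let $Y:=(Y_1,\dots,Y_n)$. For fixed $Y$, each $\zeta_i$ is $\F_i$-measurable, so \eqref{eq:var} gives
\begin{equation}\label{eq:condvar}
\E\,\Var[\bar\zeta\mid Y]\le9\gamma s_0\,\E\zeta_1^2.
\end{equation}
It remains to bound the variance of
\[\E[\bar\zeta\mid Y]=\int a(x)\,dP(x),\qquad a(x):=\E[\zeta_1\mid X_1=x,Y].\]
The variable $a(x)$ depends on $Y$ only through $T(x):=Q(B(x,\delta_k(x)))$. This is the $k$th smallest of the numbers $U(x,Y_j)$, where $U(x,y):=Q(B(x,\|x-y\|))$.

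Let $L_0:=(0,s_0]$ and $L_l:=(2^{l-1}s_0,2^ls_0]$ for $l\ge1$. Put $a_l(x):=a(x)1_{\{T(x)\in L_l\}}$. Let $d_j(x)$ be the change in $\E[a_l(x)\mid Y_1,\dots,Y_j]$ when $Y_j$ is replaced by an independent copy $Y_j'$. By orthogonality of martingale differences,
\[\Var[a_l(x)]=\frac12\sum_j\E\,d_j^2(x),\qquad \Var\Big[\int a_l\,dP\Big]=\frac12\sum_j\E\Big(\int d_j\,dP\Big)^2.\]
We have $d_j(x)=0$ unless $U(x,Y_j)\wedge U(x,Y_j')\le2^ls_0$. By Lemma~\ref{lem:cone}, the set of such $x$ has $Q$-measure at most $2^{l+1}\gamma s_0$. Cauchy--Schwarz in $L^2(Q)$ gives
\[\Big(\int d_j\,dP\Big)^2\le2^{l+1}\gamma s_0\int d_j^2\,\frac pq\,dP.\]
Summing over $j$ and using Jensen's inequality,
\[\Var\Big[\int a_l\,dP\Big]\le2^{l+1}\gamma s_0e_l,\qquad e_l:=\E\Big[\frac{p(X_1)}{q(X_1)}\zeta_1^21_{\{T_1\in L_l\}}\Big].\]
Now add standard deviations over $l$, and apply Cauchy--Schwarz with $\sum_l2^{-l}=2$. Since $2^l\le2(1+T_1/s_0)$ when $T_1\in L_l$,
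\[\Var\big[\E[\bar\zeta\mid Y]\big]\le4\gamma s_0\sum_l4^le_l\le16\gamma s_0\,\E\Big[\frac{p(X_1)}{q(X_1)}\Big(1+\frac{T_1}{s_0}\Big)^2\zeta_1^2\Big].\]
Adding \eqref{eq:condvar} proves (b).

{\bf Part (c).} By Lemma~\ref{lem:mom}, every moment of $|\log\hat p_k(X_1)|$ and of $T_1/s_0$ is bounded. Let $Y_0\sim Q$ be independent of $Y$. Lemma~\ref{lem:mom}(c), applied to $Y_0,\dots,Y_n$, bounds every moment of $|\log\hat q_k(Y_0)|$. By Cauchy--Schwarz, for each $j$,
\[\E|\log\hat q_k(X_1)|^j\le\Big(\int\frac pq\,dP\Big)^{1/2}\big(\E|\log\hat q_k(Y_0)|^{2j}\big)^{1/2}.\]
So every moment of $|\xi_1|$ is bounded. Apply (b) with $g=0$, and use H\"older's inequality with exponent $1+\omega$ on the factor $1+p/q$.

{\bf Part (d).} Take $g:=f(p,q)$. For all four functionals $|g|\le CM_{\lambda'}$, and for the logarithmic ones $M_{\lambda'}\ge c$. By \eqref{eq:rep} and Lemma~\ref{lem:smooth}(a), $|\zeta_1|\le CM_{\lambda'}(X_1)W$, where
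\[W:=(S_1\vee T_1)^{\lambda'}+|Z_1|\qquad\text{or}\qquad W:=(S_1\vee T_1)^{\lambda'}Z_1+|Z_1-1|\]
in the logarithmic and the power case, respectively. For a power functional and $\lambda'=0$, the lemma is not needed, because $0<f\le CM_0$ on the whole rectangle. We claim that
\begin{equation}\label{eq:W}
\E\big[(1+T_1/s_0)^2W^2\big]\le C\big(s_0^{2\lambda'}+1/k\big).
\end{equation}
The first term of $W$ contributes $Cs_0^{2\lambda'}$, by Lemma~\ref{lem:mom}(a). In the power case, that lemma also gives $\E[(T_1/s_0)^jZ_1^i]=1+O(1/k)$ for $i,j\in\{0,1,2\}$. Expanding the square gives $\E[(T_1/s_0)^j(Z_1-1)^2]=O(1/k)$. In the logarithmic case, let $U$ be as in Lemma~\ref{lem:mom}. The inequality $\log^2U\le4(U^{1/2}-2+U^{-1/2})$ gives $\E[U^j\log^2U]=O(1/k)$, and hence $\E[(T_1/s_0)^jZ_1^2]=O(1/k)$. This proves \eqref{eq:W}. Since $X_1$ is independent of $(S_1,T_1)$, parts (a) and (b) now give (d).
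\end{proof}

\section{Proof of Concentration Bound}

We use two standard facts, in which $C',c'$ depend only on $C,c$.
\begin{enumerate}[label=(F\arabic*)]
\item If $\E e^{c|W|}\le C$, then $\log\E e^{y(W-\E W)}\le C'y^2$ for $|y|\le c'$.
\item If $\log\E e^{yW}\le Cmy^2$ for $|y|\le c$, then each tail of $W/m$ beyond $t$ has probability at most $\exp(-c'm\min\{t,t^2\})$.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:tail}]
Part (a) follows from Lemma~\ref{lem:mom}(c), (F1), \eqref{eq:mgf}, and (F2) with $m=n/K$.

For (b), Theorem~\ref{thm:bias} bounds the bias, so we consider $\hat H-\E\hat H$. We keep the notation of the proof of Lemma~\ref{lem:smooth}.

{\bf Decomposing the summands.} Put $b(x):=\log_+(C\tau_{s_0}/p_*(x))$, with $C$ as in \eqref{eq:dich}. We claim that, for $p(x)>0$ and $s\in(0,1)$,
\begin{equation}\label{eq:lip}
|\log(v_{s_0}(x)/v_s(x))|\le3|\log(s/s_0)|+b(x).
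\end{equation}
Let $u:=s\vee s_0$. If $p(x)\ge A\tau_u$, then $p/p(x)\in[1/2,3/2]$ on both balls, by \eqref{eq:reg}. As a function of its volume $v$, the mass of a ball about $x$ then has derivative at least $p(x)/2$ and value at most $3vp(x)/2$. So its logarithm has derivative at least $1/3$ in $\log v$, which gives \eqref{eq:lip}. If $p(x)<A\tau_u$, then $\bar p_s(x)$ and $\bar p_{s_0}(x)$ lie in $[p_*(x),C\tau_u]$, by \eqref{eq:dich}. Since $\log(\tau_u/\tau_{s_0})\le|\log(s/s_0)|$, we again get \eqref{eq:lip}.

Up to an additive constant, $\xi_i$ equals $\log\bar p_{s_0}(X_i)+\log(v_{s_0}(X_i)/v_{S_i}(X_i))$. Truncating the second term at $\pm3|\log(S_i/s_0)|$, we can write
\[\xi_i=\mathrm{const}+\log\bar p_{s_0}(X_i)+\zeta_i+\zeta_i',\qquad|\zeta_i|\le3|\log(S_i/s_0)|,\quad|\zeta_i'|\le b(X_i),\]
where $\zeta_i$ is $\F_i$-measurable. Put $\delta:=\sqrt{t/n}+t/n$.

{\bf The terms controlled by $X_i$ alone.} Both $|\log\bar p_{s_0}|$ and $b$ are at most $C+\log_+(1/p_*)$, and $\E\,p_*(X_1)^{-\theta}\le CC_\lambda$. So (F1) and (F2) apply to their IID sums. Also
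\[\E\,b(X_1)\le C\tau_{s_0}^\theta\,\E\,p_*(X_1)^{-\theta}\le Cs_0^\lambda.\]
Hence, with probability at least $1-3e^{-t}$, the centered average of the $\log\bar p_{s_0}(X_i)$ is at most $C\delta$ in absolute value, and
\[\Big|\frac1n\sum_i(\zeta_i'-\E\zeta_i')\Big|\le\frac1n\sum_ib(X_i)+\E\,b(X_1)\le C(s_0^\lambda+\delta).\]

{\bf The dependent term.} By Lemma~\ref{lem:mom}(b),
\begin{equation}\label{eq:zeta}
\E e^{y|\zeta_1|}\le Ce^{Cy^2/k}\qquad\text{for }0\le y\le k/6.
\end{equation}
Taking $y=\sqrt k/6$ shows that $|\E\zeta_1|\le C/\sqrt k$ and that (F1) applies to $\sqrt k\,\zeta_1$. Thus
\[\log\E e^{y(\zeta_1-\E\zeta_1)}\le Cy^2/k\]
for $|y|\le c\sqrt k$. For $c\sqrt k\le|y|\le k/6$, the same bound follows directly from \eqref{eq:zeta}, because $y^2/k\ge c^2$ there. By Theorem~\ref{thm:comp} and $K\le9\gamma k$,
\[\log\E\exp\Big(y\sum_i(\zeta_i-\E\zeta_i)\Big)\le\frac nK\cdot\frac{CK^2y^2}k\le Cny^2\qquad\text{for }|y|\le\frac1{54\gamma}.\]
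By (F2), the centered average of the $\zeta_i$ is at most $C\delta$ in absolute value with probability at least $1-2e^{-t}$. A union bound completes the proof.
\end{proof}

\section{Proof of Lower Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
Take a configuration in which a point $z$ lies in the $k$-NN balls of $x_1,\dots,x_N$. The balls are open, so we may assume that $z$ is none of the $x_i$. Each set $J_i:=\{j\le N:\|x_j-x_i\|\le\|z-x_i\|\}$ has at most $k$ elements, including $i$.

Let $P$ put mass $1/(4n)$ uniformly on a small ball $E_i$ about each $x_i$, mass $1/n$ uniformly on a small ball $E_0$ about $z$, and the remaining mass uniformly on a distant ball. Choose the small balls disjoint, and so small that every point of $E_i$ is closer to all of $E_0$ than to any $E_j$ with $j\notin J_i\cup\{0\}$. Let $\xi_l$ indicate that $X_l\in E_1\cup\dots\cup E_N$ and that one of its $k$ nearest neighbors lies in $E_0$.

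Given $X_l\in E_i$, the ball $E_0$ is occupied with probability $1-(1-1/n)^{n-1}\ge1/2$. By Markov's inequality, $\bigcup_{j\in J_i}E_j$ contains $k$ or more other samples with probability at most $1/4$. So $\xi_l=1$ with conditional probability at least $1/4$, and $\Sigma:=\sum_l\xi_l$ has $\E\Sigma\ge N/16$.

On the other hand, $\Sigma=0$ when $E_0$ is empty, which has probability $(1-1/n)^n\ge1/4$. Therefore
\[\Var[\Sigma]\ge\frac{(\E\Sigma)^2}4\ge\frac N{64}\,\E\Sigma\ge\frac N{64}\sum_l\Var[\xi_l]>0.\]
Finally, \eqref{eq:main} with any constant implies \eqref{eq:var} with the same constant.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Let $h:=1/\lfloor(n/2k)^{1/D}\rfloor$, so that $2^{-D-1}h^D\le s_0\le h^D/2$. Divide $\X$ into $m=h^{-D}$ cubic cells of side $h$. The \emph{core} of a cell is the concentric cube of side $\sigma h$, where $\sigma>0$ is small. Its \emph{rim} is the part outside the concentric cube of side $h/2$. Spread mass $s_0$ uniformly on each core and mass $h^D-s_0$ uniformly on each rim. The density is $\asymp\sigma^{-D}$ on cores and lies in $[1/2,2]$ on rims. Constants below do not depend on $\sigma$.

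Let $I_i$ indicate that $X_i$ and its $k$ nearest neighbors all lie in one core. We claim that
\begin{equation}\label{eq:jump}
\big|\log\bar p_{S_i}(X_i)-I_iD\log(1/\sigma)\big|\le C.
\end{equation}
Write $x=X_i$ and $r=\e_k(X_i)$. If $I_i=1$, then $r\le C\sigma h$, and so $P(B(x,r))\asymp\sigma^{-D}r^D$. If $I_i=0$, then $x$ lies in a rim or $r\ge ch$. For $x$ in a rim and $r<ch$, the ball meets no core, and $P(B(x,r))\asymp r^D$. For $r\ge ch$, the cells that meet the ball have total mass at most $Cr^D$. The matching lower bound comes from the core or rim containing $x$ when $r\le Ch$, and from the cells inside the ball when $r>Ch$. This proves \eqref{eq:jump}.

By \eqref{eq:rep} and \eqref{eq:jump}, the $\F_i$-measurable variable $\xi_i-I_iD\log(1/\sigma)$ has variance at most $C$. With $\Sigma:=\sum_iI_i$, inequality \eqref{eq:var} and the triangle inequality give
\begin{equation}\label{eq:sd}
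\sqrt{\Var[\hat H]}\ge\frac{D\log(1/\sigma)}n\sqrt{\Var[\Sigma]}-C\sqrt{k/n}.
\end{equation}

Let $n_j\sim\mathrm{Binomial}(n,k/n)$ count the samples in core $j$, and put $W:=\sum_jn_j$. For small $\sigma$, the diameter of a core is less than its distance to the rest of the support, so $\Sigma=\sum_jn_j1_{\{n_j>k\}}$. The conditional mean $\E[W\mid n_j]$ is affine in $n_j$, with slope $(1-ms_0)/(1-s_0)\ge1/2$. Hence
\[\operatorname{Cov}(\Sigma,W)\ge\frac m2\,\E[n_1(n_1-k)_+]\ge\frac{mk}4\,\E|n_1-k|.\]
Since $\E(n_1-k)^2\ge k/2$ and $\E(n_1-k)^4\le4k^2$, H\"older's inequality gives $\E|n_1-k|\ge c\sqrt k$. Also $mk\ge cn$ and $\Var[W]\le n$. Thus
\[\Var[\Sigma]\ge\operatorname{Cov}(\Sigma,W)^2/n\ge cnk.\]
By \eqref{eq:sd}, $\Var[\hat H]\ge k/n$ once $\sigma$ is a small enough constant, depending only on $D$ and the norm.
\end{proof}

\end{document}
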